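# Batch Updates in Cache-Oblivious *k*d-trees: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A static *k*d-tree on $n$ points in a fixed dimension $D\ge2$ stores each point once and is built at the cost of sorting. It reports the $k$ points in a box with $O((n/B)^{1-1/D}+k/B)$ cache misses, where $B$ is the block size. We study what it costs to keep this query bound under updates, with a cache of size $M\ge B^2$.

We give a deterministic, cache-oblivious forest of *k*d-trees that processes a batch of $m$ updates in polylogarithmic span. The amortized cost per point is $O(\log n)$ work and $O((\log_M n+\log\log(n/m))/B)$ misses, whereas the logarithmic method takes $O((\log_M n\cdot\log n)/B)$ misses. The forest keeps the static bound for range counting under insertions and deletions of present points, and for range reporting under insertions.

We also prove lower bounds for reporting structures that keep one indivisible copy of each point. For $B\ge\log n$ and $M\le\sqrt n$, our insertion bound is optimal whenever $M=B^{O(1)}$ or $m\ge n/B$, even among cache-aware algorithms that know the future. In particular, the sorting bound is unattainable in general. Deletions are much more expensive: for deterministic cache-oblivious reporting with $M\le n/2$, they cost $B^{-(1-1/D)}$ amortized misses, up to a factor $O(\log^4 n)$.

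## 1 Introduction

The *k*d-tree [5] is a standard index for low-dimensional points. It keeps one copy of each point and answers an orthogonal range query with $O((n/B)^{1-1/D}+k/B)$ misses, which is the best possible without replication [12, 14]. Building it takes $O((\log_M n)/B)$ misses per point, the same as sorting [1].

Updates are less well understood. The logarithmic method [7] keeps $O(\log n)$ static trees and rebuilds each point $O(\log n)$ times [1, 20, 21]. The O-tree [14] avoids repeated rebuilding but spends at least one miss per update. The Pkd-tree of Men, Shen, Gu and Sun [18] treats work, span and cache complexity together. Its construction is optimal in work and cache complexity, but its batch updates lose a logarithmic factor in both. This raises a natural question: can a dynamic *k*d-tree be as cheap as a static one?

**We show that for insertions the multiplicative $\log n$ can be replaced by an additive $\log\log n$, and that a one-copy structure cannot in general remove this term.** Tab. 1 compares the bounds.

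| Structure | Work | Cache misses |
|---|---|---|
| O-tree [14] (sequential, cache-aware) | $O(\log n)$ in memory | $O(\log_B n)$ |
| Logarithmic method [1, 20] | $O(\log^2 n)$ | $O((\log_M n\cdot\log n)/B)$ |
| Pkd-tree, constant balance parameter [18] | $O(\log^2 n)$ | $O(\log\frac nm+(\log_M n\cdot\log n)/B)$ |
| **Thm. 4.2** | $O(\log n)$ | $O((\log_M n+\log\log\frac nm)/B)$ |
| **Thm. 5.3** | | $\Omega((\log_M n+\log\log\min\{B,\frac nm\})/B)$ |

**Table 1: Amortized cost per inserted point, for batches of size $m$.** The lower bound is for one-copy structures with the static reporting bound, $B\ge\log n$ and $B^2\le M\le\sqrt n$.

**Construction and merging.** Our main tool merges $K$ equal-sized *k*d-trees with $O(\log K+\log^{1-1/D}n)$ work per point, rather than $O(\log n)$ (Sec. 3). It rests on a geometric fact: the cells of any two cyclically split trees of the same depth intersect in an almost linear number of pairs. Most small subtrees of the inputs therefore pass uncut through the upper levels of the output.

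**Updates.** Since the query bound is polynomial, a query can afford to visit many small trees. We let the number of trees per size class grow as the trees shrink, which leaves only $O(\log\log n)$ classes (Sec. 4). The terms $\log K$ paid by one point then telescope to $\log n$.

**Lower bounds.** For points inserted round-robin into a grid, we show that most points must be rewritten in each of $\Omega(\log\log\min\{B,n/m\})$ disjoint age ranges (Sec. 5). We also show that no deterministic cache-oblivious one-copy structure can extend our bound to reporting under deletions (Sec. 6). That problem costs $\Omega(B^{-(1-1/D)})$ misses per update, and this exponent is attainable.

**Queries.** Our query bounds are worst-case and concern orthogonal ranges. Unlike the Pkd-tree, our main structure is a forest, with $O(n^\varepsilon)$ trees for any fixed $\varepsilon>0$. We claim nothing for nearest-neighbor search. Our span exceeds that of the Pkd-tree by a factor $O((\log\log n)^2)$, and we report no experiments.

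## 2 Preliminaries

The dimension $D\ge2$ is a constant, and $\gamma=1-1/D$. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. A *record* is a point with $O(1)$ words of additional data. We measure $M$ and $B$ in records.

**Computational Model.** We use fork-join parallelism with binary forking. Cache complexity is the number of misses of the depth-first execution in the ideal-cache model [10], with scratch space allocated on a stack. We assume that $M\ge B^2$ and that $M$ exceeds a sufficiently large constant. Our algorithms are deterministic, only compare and copy coordinates, and know neither $M$ nor $B$. We write $\theta$ for a sufficiently small positive constant, so that a computation on $\theta M$ records fits in cache.

Let $\mathrm{Sort}(s)=1+(s/B)(1+\log_M s)$. The cache-oblivious algorithm of Cole and Ramachandran [8] sorts $s$ items deterministically in linear space, with $O(s\log s)$ work, $O(\log s\log\log s)$ span and $O(\mathrm{Sort}(s))$ misses.

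**The *k*d-Tree.** We break ties in a coordinate lexicographically and then by a serial number, so coordinates can be treated as distinct. An array of $s$ records is *kd-ordered from dimension $d$* if $s\le1$, or if both of the following hold.

- The record at position $\lceil s/2\rceil$, the *splitter*, is larger in dimension $d$ than the records before it and smaller than those after it.
- Both sides are kd-ordered from the cyclically next dimension.

A *run* is an array that is kd-ordered from dimension 1. It is a *k*d-tree without pointers, in which each subtree is a subarray. The *cell* of a node is the box cut out by the splitters of its ancestors. In a run of length $2^\mu$, a node at depth $i$ has *height* $h=\mu-i$, and its subtree has $2^h$ or $2^h-1$ records.

The following facts are standard. Each query runs sequentially and does not modify the structure.

**Lemma 2.1.** *In a cyclically split tree, an axis-parallel hyperplane meets $O(2^{\gamma\ell})$ of the closed cells that lie $\ell$ levels below a given node. A range report on a run of length $s$ takes $O(s^\gamma+k)$ work and $O(1+(s/B)^\gamma+k/B)$ misses. A range count has these bounds without the terms in $k$.*

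*Proof.* A hyperplane through no splitter enters only one child at every $D$-th level. Any other hyperplane can be replaced by two slightly shifted copies. A query descends only through cells that meet the boundary of its box. Of these nodes, $O((s/B)^\gamma)$ have more than $B$ records, and a smaller subtree occupies $O(1)$ blocks. A subtree inside the box is counted by its length or reported by a scan. ∎

## 3 Parallel Algorithms for Tree Construction and Merging

### 3.1 Algorithms Description

Both algorithms find exact medians while reading few records. They describe a set of records by a list of *items*. An item is either a *loose* record or a *chunk*, which is a pointer to a subarray together with a closed box containing its records. In each dimension an item has an interval, which for a loose record is a single value. To *open* a chunk is to replace it by its records.

**Splitting.** Suppose a list describes $s$ records. In the following procedure, "median" means the value of rank $\lceil s/2\rceil$, with each item counted once per record.

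```
Split(L, d)
  a ← median of the lower ends of the intervals in dimension d
  b ← median of the upper ends
  open every chunk whose interval meets [a, b]
  sort the items by lower end; find the median record by prefix sums
  return this record, the items before it, and the items after it
```

Apart from opening chunks, Split performs $O(1)$ sorts and scans of the list.

**Construction.** Build kd-orders $s$ records from a given dimension. It handles constant sizes directly. Otherwise let $g=\lfloor s^{1/(2D)}\rfloor$. Sort by dimension 1 and cut the array into $g$ nearly equal groups. Sort and cut each group by dimension 2, and so on. The resulting $g^D$ groups, with their bounding boxes, are the chunks.

Apply Split for $\ell=\lfloor\frac12\log_2 g\rfloor$ levels of the output tree. Copy the records of each of the $2^\ell$ lists to their subarray of the output, and recurse on these subarrays in parallel.

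**Merging.** Merge receives $K=2^\kappa$ consecutive runs of equal length and total length $s=2^\mu$. Put
$$h_0=2\kappa+\lceil c\mu^\gamma\rceil$$
for a sufficiently large constant $c$. If $\mu\le h_0$, call Build.

Otherwise, an output node of height $h$ is described by loose records and by chunks that are input subtrees of height $\lceil h/2\rceil$. The box of a chunk is its cell in its own run. The initial list is obtained by cutting all runs at height $\lceil\mu/2\rceil$ and making the splitters above that height loose. We call Descend on this list with $h=\mu$ and $d=1$, and copy the output back over the input.

```
Descend(L, h, d)
  if h = h0: copy the records of L to the output, Build from d, return
  (p, L1, L2) ← Split(L, d); write p to the output
  if ⌈(h−1)/2⌉ < ⌈h/2⌉:
      replace each chunk by its splitter and its two subtrees
  in parallel: Descend(L1, h−1, next d), Descend(L2, h−1, next d)
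```

### 3.2 Theoretical Analysis

For a list and a dimension, let $W(x)$ be the number of records in chunks whose interval contains $x$.

**Lemma 3.1.** *Split returns the exact median and the correct partition. The chunks it opens hold at most $3\max_xW(x)$ records.*

*Proof.* Each record lies between the ends of its item's interval, so the true median lies in $[a,b]$. It is therefore loose after the opening step, and every unopened chunk is entirely on one side of it. This proves correctness.

An opened chunk contains $a$, contains $b$, or lies strictly between them. For the last kind we may assume $a<b$. Let $U$ be the items with lower end at most $a$, and $V$ those with upper end less than $b$. Then $U$ holds at least $\lceil s/2\rceil$ records and $V$ holds fewer. Hence $V\setminus U$ holds no more records than $U\setminus V$. The chunks strictly between $a$ and $b$ belong to $V\setminus U$, and every item of $U\setminus V$ is a chunk containing $a$. The total is at most $2W(a)+W(b)$. ∎

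**Lemma 3.2 (Construction cost).** *Build takes $O(s\log s)$ work, $O(\log^2s\log\log s)$ span and $O(\mathrm{Sort}(s))$ misses.*

*Proof.* Consider one call without its recursive calls. A hyperplane meets at most $g^{D-1}$ chunks, which hold $O(s/g)$ records. There are fewer than $\sqrt g$ calls to Split. By Lem. 3.1, the lists on any level thus have $O(s/\sqrt g)$ items in total. Sorting them on all $\ell$ levels takes $O(s)$ work and $O(\sqrt g+s/B)$ misses. Each of the at most $\sqrt s$ chunks is scanned $O(1)$ times.

Including the initial sorts, the call takes $O(s\log s)$ work, $O(\log^2s\log\log s)$ span and $O(\sqrt s+\mathrm{Sort}(s))$ misses. If $s>\theta M$, the last bound is $O((s/B)\log_Ms)$ because $M\ge B^2$.

A call on at most $\theta M$ records runs in cache together with its descendants, and the additive constant in its cost is covered by its parent. Subproblems have size $O(s^{1-1/(4D)})$, so all three costs sum geometrically over the recursion. ∎

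We now prove the geometric fact behind Merge. A *partition with $q$ rounds* of $\mathbb R^D$ is a complete binary tree of depth $Dq$ whose levels cycle through the dimensions $1,\dots,D$. Each interior node has an arbitrary threshold. A point goes left if its coordinate is below the threshold, and right otherwise. The leaf cells are disjoint boxes, some possibly empty.

**Lemma 3.3 (Overlay).** *Two partitions with $q\ge1$ rounds have at most $2^{Dq+O(q^{1-1/D})}$ pairs of intersecting leaf cells.*

*Proof.* Write the maximum number of pairs as $2^{Dq}Y_D(q)$, and note that $Y_D(q)\ge1$. We use induction on $D$. Two partitions of the line into at most $2^q$ intervals each give $Y_1(q)\le2$.

Let $D\ge2$. Take two partitions with $u+t$ rounds, and a pair $(R,C)$ of intersecting cells after $u$ rounds. Call the pair *close* if, for every dimension $d$, some dimension-$d$ threshold in the subtree of $R$ lies in the $d$-th interval of $C$.

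If the pair is close, $C$ contains a point of the grid formed by the thresholds in the subtree of $R$. This grid has at most $2^{D^2t}$ points, and the cells $C$ are disjoint. So there are at most $2^{Du+D^2t}$ close pairs. Each yields at most $2^{2Dt}$ pairs of leaves.

If the pair is not close, there is a dimension $d$ in which all points of $C$ compare alike with every threshold in the subtree of $R$. On $C$, that subtree therefore acts as a partition with $t$ rounds of the other $D-1$ dimensions. Now fix the $t$ left/right decisions in dimension $d$ below $C$. This turns the subtree of $C$ into a second such partition. Intersecting leaves project to intersecting leaves of these two partitions. Summing over the $2^t$ choices, the pair yields at most $2^t\cdot2^{(D-1)t}Y_{D-1}(t)$ pairs of leaves.

Combining the two cases,
$$Y_D(u+t)\le Y_D(u)\,Y_{D-1}(t)+2^{(D^2+D)t}.$$
Since $Y_D(0)=1$, it follows that $Y_D(pt)\le(p+1)\,2^{(D^2+D)t}\,Y_{D-1}(t)^p$.

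Choose $t=\lceil q^{1-1/D}\rceil$ and $p=\lceil q/t\rceil$. The induction hypothesis gives $\log Y_{D-1}(t)=O(q^{1-2/D})$, so $\log Y_D(pt)=O(q^{1-1/D})$. Finally, $q\le pt<q+t$, and adding rounds never decreases the number of intersecting pairs. ∎

**Theorem 3.4 (Merging cost).** *Merge turns $2^\kappa$ runs of equal length and total length $s=2^\mu$ into one run. It takes $O(s(\kappa+\mu^\gamma))$ work, $O(\mu^2\log\mu)$ span and*
$$O\Big(1+\frac sB\Big(1+\frac{\kappa+\mu^\gamma}{\log M}\Big)\Big)$$
*misses.*

*Proof.* Correctness follows from Lem. 3.1. The case $\mu\le h_0$ is Lem. 3.2, so let $\mu>h_0$.

We first bound the lengths of the lists. Fix a height $h>h_0$. The output nodes of this height have depth $i=\mu-h$. Their chunks have depth $j=\mu-\kappa-\lceil h/2\rceil$ in their runs, and
$$j-i=\lfloor h/2\rfloor-\kappa\ge c\mu^\gamma/2.$$
If a chunk belongs to an output node $R$, then the cell of its depth-$i$ ancestor intersects the cell of $R$. By Lem. 3.3, after completing the last round arbitrarily, each run has at most $2^{i+O(\mu^\gamma)}$ such intersecting pairs.

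Choose any one hyperplane for each $R$. By Lem. 2.1, each pair contributes $O(2^{\gamma(j-i)})$ chunks that meet it. A chunk has at most $2^{\mu-\kappa-j}$ records. By Lem. 3.1, the number of records opened at height $h$ is therefore at most
$$2^\kappa\cdot2^{i+O(\mu^\gamma)}\cdot2^{\gamma(j-i)}\cdot2^{\mu-\kappa-j}=s\,2^{O(\mu^\gamma)-(j-i)/D}\le s\,2^{-\mu^\gamma}$$
when $c$ is large. The chunks, and the splitters made loose above them, number $O(s\,2^{-h_0/2})$. Thus the lists at any height have $O(\mu s\,2^{-\mu^\gamma})=O(s/\mu^2)$ items in total.

Sorting the lists at all heights consequently takes $O(s)$ work. The calls to Build take $O(sh_0)$ work. Each height adds $O(\mu\log\mu)$ span, and Build adds $O(\mu^2\log\mu)$.

For the cache bound, assume $s>\theta M$, since otherwise the whole call fits in cache. Call an output node *large* if $2^h>\theta M$. A node of height $h$ has $O(2^{h/2})$ chunks. Paying $O(1)$ misses per chunk at every large node costs $O(s/\sqrt M)=O(s/B)$ in total. By the bound on the lists, sorting and opening at large nodes cost $O(s/B)$ further misses.

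If nodes of height $h_0$ are large, copying their records and calling Build adds $O((s/B)(1+h_0/\log M))$ misses. Otherwise, consider a highest node that is not large, so that $2^h=\Theta(M)$. Its chunks, output and scratch space occupy $O(2^h/B+2^{h/2})$ blocks. For small $\theta$ these fit in cache, because $\sqrt M\le M/B$. The entire call then costs $O(M/B)$ misses, and there are $O(s/M)$ such calls. ∎

## 4 Parallel Algorithms for Batch Updates

The structure is one array, divided into runs. Fix $0<\varepsilon\le1/4$. While the array has length $n$ with $2^\nu\le n<2^{\nu+1}$, define
$$e_0=0,\qquad e_{j+1}=\min\{\nu,\ e_j+1+\lfloor\varepsilon e_j\rfloor\},\qquad s_j=2^{\nu-e_j}.$$
The sequence stops when $e_J=\nu$. The exponents grow geometrically, so $J=O(\log\log n)$.

Divide the array greedily from left to right into pieces of lengths $s_0,s_1,\dots,s_J$. There is one piece of length $s_0$, and there are fewer than $s_{j-1}/s_j\le2^{1+\varepsilon e_{j-1}}$ pieces of length $s_j$. This is $O(n^\varepsilon)$ pieces in all. The invariant is that every piece is a run.

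### 4.1 Batch Insertion

A *level-$j$ segment* is a range of $s_j$ positions that starts after a multiple of $s_j$. To insert $m$ records, append them to the array. If this increases $\nu$, reallocate the array and call Build on its first $2^\nu$ records. The steps below then concern only the positions after those records.

Let $j$ be the smallest index with $s_j\le m$.

1. In parallel, call Build on every level-$j$ segment that the batch completes, and on every piece shorter than $s_j$. Together these form a suffix of fewer than $2m$ records.
2. For $i=j-1,\dots,1$, if the batch completes a level-$i$ segment, call Merge on its level-$(i+1)$ segments. There is at most one such level-$i$ segment, since $s_i>m$.

Every input to a merge was either a piece before the batch or was produced earlier in this procedure. The invariant is therefore restored.

### 4.2 Batch Deletion

Keep two copies of the structure: $X^+$ for the inserted points and $X^-$ for the deleted ones. We require that a deleted point be present, so a range count is the difference of two counts. If $|X^-|>|X^+|/2$ after a batch, sort both arrays and cancel matching points. Then empty both structures and insert the survivors into $X^+$ as one batch.

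### 4.3 Theoretical Analysis

**Lemma 4.1 (Queries).** *With $n$ points present, a range count takes $O(n^\gamma)$ work and $O(1+(n/B)^\gamma)$ misses in the worst case. If there have been no deletions, a range report takes an additional $O(k)$ work and $O(k/B)$ misses.*

*Proof.* Both arrays have $O(n)$ records, so consider one array of length $n$. Query its runs from left to right. Since $\varepsilon<\gamma$,
$$\sum_{\text{runs}}(\text{length})^\gamma\le2n^\gamma\sum_{j\ge0}2^{(\varepsilon-\gamma)e_j}=O(n^\gamma).$$
With Lem. 2.1, this bounds the work, and also the misses on runs of length at least $B$.

If $s_0<B$, the whole array occupies $O(1)$ blocks. Otherwise let $s_j$ be the largest length below $B$, if there is one. The runs of length at most $s_j$ form a suffix shorter than $s_{j-1}\le2^{1+\varepsilon e_{j-1}}B$. Also $2^{e_{j-1}}\le n/B$, because $s_{j-1}\ge B$. This suffix therefore occupies $O((n/B)^\varepsilon)$ blocks, each loaded $O(1)$ times. ∎

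**Theorem 4.2 (Updates).** *Start from the empty set. Suppose that at most $n$ points are present at any time and that only present points are deleted. A batch of $m$ insertions or deletions has $O(\log^2n\,(\log\log n)^2)$ span. Its amortized cost is $O(m\log n)$ work and*
$$O\Big(1+\frac mB\Big(\log_Mn+\log\log\frac nm\Big)\Big)$$
*misses. The additive 1 can be dropped if the cache is retained between batches. The space is linear.*

*Proof.* A batch performs $O(J)$ successive rounds of Build or Merge, which gives the span. For the other bounds, we first ignore the additive constant in the miss bound of each call.

Say that a record pays one *sorting charge* if it pays $O(\log n)$ work and $O((1+\log_Mn)/B)$ misses. Step 1 costs $O(m)$ sorting charges. The calls to Build made when $\nu$ increases have geometrically growing sizes, so they cost $O(1)$ sorting charges per record.

Charge each merge equally to the records it contains. A record takes part in at most one merge per level, and in none after $\nu$ next increases. Consider the records of a batch of size $m$.

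- **Levels with $s_i\le m$.** The batch itself performs no merge at such a level. At most one level-$i$ segment containing its records is completed later. These levels therefore cost at most $\sum_{s_i\le m}s_i\le2m$ sorting charges.
- **Levels with $s_i>m$.** Here $e_i=O(\log(n/m))$, so there are $O(\log\log(n/m))$ such levels. Level $i$ merges $2^{\kappa_i}$ runs, where $\kappa_i=e_{i+1}-e_i$. Moreover,
$$\sum_i(\kappa_i+\nu^\gamma)\le\nu+J\nu^\gamma=O(\log n).$$
By Thm. 3.4, each record pays $O(\log n)$ work and $O((\log\log(n/m)+\log_Mn)/B)$ misses.

The additive constants matter only for calls on at most $B$ records. In Step 1, such calls sweep a suffix of fewer than $2m$ records from left to right. In Step 2, they act within the last $2B$ records. They use $O(B)$ scratch space, so together they cost $O(1+m/B)$ misses. Keeping the last $O(1)$ blocks of each array and the scratch blocks in cache removes the 1.

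Finally, a cancellation involves $O(|X^-|)$ records. The survivors form a batch as large as their array, so no level has $s_i>m$ for them. The cancellation and all later charges to these records amount to $O(1)$ sorting charges per deletion. ∎

The schedule is not specific to *k*d-trees. Take any decomposable search problem with static query time $O(s^\gamma)$ for some constant $\gamma>0$, and choose $\varepsilon<\gamma$. Rebuilding from scratch on this schedule preserves the query bound and rebuilds each inserted element $O(\log\log n)$ times, amortized. Thm. 3.4 is what turns this factor into an additive term.

## 5 A Lower Bound for Insertions

**The model.** A *one-copy structure* treats records as indivisible. A new record enters through the cache. A transfer reads a block into the cache or writes at most $B$ cached records to a block. Records may be copied during an operation, but only one copy of each is retained when it ends. A query must bring every reported record into the cache.

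Everything else is free, including the index, all computation, and knowledge of future updates. Each write-back in the ideal-cache model can be charged to a miss, so a lower bound on transfers also applies to misses.

Fix a constant $A$, which we round up to a power of two. Call a structure *query-optimal* if the following holds between batches, whenever at most $n$ points are present. For every box containing $k$ points, the uncached records of these points occupy at most $A((n/B)^\gamma+k/B)$ blocks. Every one-copy structure with the worst-case reporting bound of a static *k*d-tree has this property.

**The input.** Let $n=BN$ with $N=\sigma^D$, where $B$, $\sigma$ and the batch size $m\le n$ are powers of two. Divide a cube into a grid of $N$ cells. Each cell will receive $B$ distinct points. A *slab* consists of the $N^\gamma$ cells that share one grid coordinate.

There are $D\sigma$ slabs, each with at most $BN^\gamma$ points. Say that a block *meets* a slab if it holds an uncached record of that slab. Summing the query bound over all slabs shows that, between batches,
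$$\sum_{\text{blocks}}(\text{number of slabs met})\le2ADN.\tag{1}$$

In the *round-robin* input, record $i$ goes to cell $i\bmod N$. If a block containing record $i$ is written after $\tau$ records have been inserted, we say that the record is written at *age* $\tau-i$. An uncached record is *$r$-fresh* if its block was last written when its age was less than $n/r$.

**Lemma 5.1.** *Let $r\le B$ be a power of two. On the round-robin input, a query-optimal structure has at most $2An/r^{1/D}$ $r$-fresh records between batches.*

*Proof.* Suppose a block holds $f\le B$ records that are $r$-fresh. They come from $n/r$ consecutive insertions, so at most $B/r$ of them share a cell. They therefore occupy at least $fr/B$ cells.

The product, over the dimensions, of the numbers of slabs met by the block is at least this number of cells. By the AM–GM inequality, the block meets at least $D(fr/B)^{1/D}\ge Dr^{1/D}f/B$ slabs. Sum over the blocks and apply (1). ∎

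**Lemma 5.2.** *Let $B^2\le M\le\sqrt n$, with $n$ sufficiently large, and put $\rho=\min\{B,n/m\}$. On the round-robin input, a query-optimal structure makes at least $\frac n{2B}(\log_D\log\rho-O(1))$ writes.*

*Proof.* Let $r_0=2$ and $r_{i+1}=(8Ar_i)^D$. Then $\log r_i=O(D^i)$, so at least $\log_D\log\rho-O(1)$ indices $i$ satisfy $r_{i+1}\le\rho$.

Fix such an $i$. Divide the input into windows of $n/r_i$ insertions, each of which ends at a batch boundary. At the end of a window, at most $n/(4r_i)$ records are $r_{i+1}$-fresh, by Lem. 5.1. At most $M\le n/(4r_i)$ records are cached. So at least half of the window's records have been written at an age in $[n/r_{i+1},\,n/r_i)$.

Over all windows, this gives $n/2$ pairs of a record and a write with age in this interval. The intervals for different $i$ are disjoint, and each write belongs to at most $B$ pairs. ∎

**Theorem 5.3 (Insertions).** *Let $n=B\sigma^D$ be sufficiently large, where $B$, $\sigma$ and $m\le n$ are powers of two. Assume $B\ge\log n$ and $B^2\le M\le\sqrt n$. There is a sequence of $n$ insertions, in batches of size $m$, on which every query-optimal one-copy structure makes*
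$$\Omega\Big(\frac nB\Big(\log_Mn+\log\log\min\Big\{B,\frac nm\Big\}\Big)\Big)$$
*transfers.*

*Proof.* In view of Lem. 5.2, it suffices to find an input that needs $\Omega((n/B)\log_Mn)$ transfers. We use the counting method of Aggarwal and Vitter [3].

There are $n!/(B!)^N\ge(N/e)^n$ ways to assign the records to the cells with $B$ records per cell. Suppose each can be served with at most $Q$ transfers. We may assume $Q\le n$, since otherwise the bound follows from $B\ge\log n$.

Encode an assignment in two parts.

1. *The movement of the records.* For each insertion, give its cache slot. For each transfer, give the block, numbered by first use, and the cache slots involved. Also give the interleaving of insertions and transfers, and mark the copies retained at the end. Since $B\ge\log n$, this takes $n\log_2M+O(n)+O(QB\log M)$ bits. It determines the final location of every record.
2. *The cells.* For each final block, list the slabs it meets. By (1), this takes $O(N\log n)=O(n)$ bits. For each uncached record, give a bit vector marking its $D$ slabs in the list of its block. By (1), these vectors have total length at most $2ADNB=O(n)$. The cells of the cached records take $O(M\log n)=O(n)$ bits.

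The encoding is injective, so $O(QB\log M)\ge n\log_2(N/M)-O(n)$. Since $N/M\ge n^{1/4}$, we obtain $Q=\Omega((n/B)\log_Mn)$. ∎

In this range of parameters, Thm. 4.2 is optimal when $m\ge n/B$. It is also optimal for every $m$ when $M=B^{O(1)}$, because then $\log\log n=O(\log\log B+\log_Mn)$. For example, let $B=n^{1/4}$, $M=\sqrt n$ and $m\le n/B$. Static construction takes $\Theta(n/B)$ misses, while $n$ insertions take $\Theta((n/B)\log\log n)$.

## 6 Range Reporting with Deletions

Lem. 4.1 gives the reporting bound only in the absence of deletions. This restriction is necessary. A cache-oblivious layout must stay dense at a small block size, and restoring that density is expensive at a large one.

**Theorem 6.1 (Deletions).** *Consider a deterministic cache-oblivious one-copy structure that supports insertions and deletions and is query-optimal for every block size, with the same constant $A$. For infinitely many $n$, and all $M$ and $B$ with $B^2\le M\le n/2$, some update sequence on at most $n$ points costs $\Omega(B^{-\gamma})$ amortized misses per update.*

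*Proof.* Put $B_0=4A$ and $\lambda=16ADB_0$. Insert $\lambda^D$ points into each cell of a grid with $\sigma^D$ cells. Then $n=(\lambda\sigma)^D$, and each slab has $\lambda n^\gamma$ points. The layout does not depend on the cache parameters, so we can view the same memory both in blocks of size $B$ and in *small blocks* of size $B_0$.

Call a slab *heavy* for a block if it contains more than $2\lambda B^\gamma$ of the block's records, and *light* otherwise. A block with $f\le B$ records has at most $f/(2\lambda B^\gamma)$ heavy slabs per dimension. So the number of its records whose $D$ slabs are all heavy is at most
$$\lambda^D\Big(\frac f{2\lambda B^\gamma}\Big)^D=\frac{f^D}{2^DB^{D-1}}\le\frac f2.$$
At least $n/2$ records are uncached. Hence at least $n/4$ uncached records lie in a slab that is light for their block. By averaging, some slab $S$ contains at least $n/(4D\sigma)=4AB_0n^\gamma$ uncached records for whose blocks $S$ is light.

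Choose $k=4An^\gamma$ of these records in distinct small blocks, and delete all other points of $S$. By the query bound for $B_0$, the $k$ survivors now occupy at most $An^\gamma+Ak/B_0=k/2$ small blocks. At least $k/2$ of them have therefore moved.

Moving a record requires reading its only copy, and each block held at most $2\lambda B^\gamma$ of the survivors. So the deletions caused at least $k/(4\lambda B^\gamma)=\Omega(n^\gamma/B^\gamma)$ misses. Now insert the deleted points again. This round has $O(n^\gamma)$ updates and can be repeated indefinitely. ∎

The exponent is tight. Appendix A proves the following theorem by attaching buffers of pending deletions to the tree nodes.

**Theorem 6.2.** *There is a deterministic, sequential, cache-oblivious one-copy structure for sets of points that uses linear space. It answers range reports with $O(n^\gamma+k)$ work and $O(1+(n/B)^\gamma+k/B)$ misses in the worst case. With the cache retained between operations, insertions and deletions take $O(\log^3n)$ work and $O(B^{-\gamma}\log^4n)$ misses, amortized.*

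## 7 Related Work

The logarithmic method is due to Bentley and Saxe [7]. They, and Mehlhorn and Overmars [16], also studied other size sequences that trade query time for insertion time. Our schedule is a mixed-radix scheme of this kind, tuned to a polynomial query bound. The Bkd-tree [20], the cache-oblivious *k*d-tree [1] and the parallel tree of [21] use the binary schedule and rebuild from scratch. The structure of [1] supports both kinds of update in $O(\log_B^2n)$ amortized misses.

The Pkd-tree [18] instead uses partial rebuilding [19]. The O-tree [14] and the cross-tree [11] give up cyclic splitting to obtain logarithmic update costs. Recent parallel indexes based on quadtrees and space-filling curves [17] also have fast batch updates, but do not aim at the worst-case range bound.

Build adapts the grid method for bulk loading [1, 2, 20] and the sort-tile partition of [15]. Its sequential cache bound is known [1]. Van der Hoog et al. [13] build a planar *k*d-tree from presorted points in $O(n\sqrt{\log n})$ expected time on a RAM. Merge starts from existing trees rather than sorted lists, and uses only comparisons.

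Our lower-bound model is a one-copy version of Yi's dynamic indexability model [22], which was introduced for one-dimensional queries. Counting slabs in a grid is the static argument of [12, 14]. Dividing time into age ranges follows the chronogram method [9]. The buffers in Appendix A follow the idea of Arge's buffer tree [4].

The one-copy assumption matters. With a constant number of copies per point, multilevel structures such as those of Bentley and Maurer [6] reach query time $O(n^\varepsilon+k)$, and our lower bounds do not apply.

## 8 Conclusion

Fast merging and a schedule with $O(\log\log n)$ size classes give parallel *k*d-tree updates with logarithmic work and nearly the cache cost of sorting. For one-copy reporting structures, the remaining additive term is necessary in the parameter ranges of Sec. 5. Deterministic cache-oblivious deletion is costlier by a factor polynomial in $B$, up to logarithmic factors in $n$.

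Two gaps remain. When $B$ is much smaller than $M$ and batches are small, the upper bound has $\log\log(n/m)$ where the lower bound has $\log\log B$. The two bounds for deletions differ by a factor $O(\log^4n)$.

## A Proof for Reporting with Deletions

We first describe a tree on $s$ distinct points that supports only deletions, and then apply the logarithmic method.

**Layout.** Fix a nondecreasing positive integer function $\beta(x)=\Theta(x^\gamma/\log^3x)$. For a node $u$, let $s_u$ be the size of its subtree when that subtree was last built. The node stores $s_u$, its splitter with a deletion flag, its child addresses, a counter, and a buffer for $\beta(s_u)$ deletion requests.

Nodes are laid out in preorder. A newly built subtree on $x$ points occupies $O(x)$ contiguous words, and this size is nondecreasing in $x$. A subtree can therefore be rebuilt in place on fewer points. A child $v$ of $u$ always has $s_v\le s_u/2$.

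**Deletion.** To deliver a list of requests to $u$, add its length to the counter of $u$. There are two cases.

- If the counter exceeds $s_u/2$, collect the records and buffered requests of the subtree. Cancel records against these requests and the delivered ones by sorting. Rebuild the subtree from the dimension of $u$, with empty buffers and zero counters.
- Otherwise, append the list to the buffer. If it would overflow, *flush* it: flag the splitter if it is requested, and deliver the other requests to the appropriate children.

Requests that match no record are discarded at a rebuild or at an empty subtree.

A request passes through $O(\log n)$ nodes. At each, it pays $O(\log n)$ work and $O((\log n)/B)$ misses toward scanning and rebuilding. In addition, a flush at a node with $s_u>B$ costs $O(1)$ misses, shared by at least $\beta(s_u)$ requests. This also pays for loading a child subtree with $s_v\le B$, which occupies $O(1)$ blocks.

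The sizes at the successive flushes of one request at least halve, so its shares sum to $O(B^{-\gamma}\log^3n)$. Apart from the access to the root, a request thus costs $O(\log^2n)$ work and $O(B^{-\gamma}\log^3n)$ misses.

**Query.** Visit in preorder the nodes whose cells meet the query box. Carry to each node the requests from its ancestors' buffers that fall in its cell, and add those of its own buffer. Report its splitter if the splitter is in the box, is unflagged, and is not among these requests. A request found at $u$ is carried for $O(\log s_u)$ levels, so we charge $O(\beta(s_u)\log s_u)$ work to $u$.

Call a visited node *crossed* if its cell is not inside the box. At depth $i$ there are $O(2^{\gamma i})$ crossed nodes, each with $s_u\le s/2^i$. Their charges sum to
$$O\Big(\sum_{i\le\log_2 s}2^{\gamma i}\,\frac{(s/2^i)^\gamma}{\log^2(s/2^i)}\Big)=O(s^\gamma).$$
In particular, their buffers hold $O(s^\gamma)$ requests.

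Now let $u$ be a highest node whose cell is inside the box. The charges in its subtree sum to $O(s_u)$. Its counter is at most $s_u/2$, so at least $s_u/2$ of its records are either reported or matched by a request at a crossed ancestor. Hence $\sum_us_u=O(k+s^\gamma)$ over all such nodes, and the total work is $O(s^\gamma+k)$.

The carried lists are scanned only at the top of a stack, which costs $O(1+(s^\gamma+k)/B)$ misses. The tree itself is read in increasing order of address. Down to depth $\lceil\log_2(s/B)\rceil$, there are $O((s/B)^\gamma)$ crossed nodes and children of crossed nodes. A subtree rooted at that depth occupies $O(1)$ blocks. Adding the scans of buffers and of subtrees inside the box gives $O(1+(s/B)^\gamma+k/B)$ misses.

**The full structure.** Apply the binary logarithmic method. Slot $i$ holds a tree on at most $2^i$ points, and the slots are laid out consecutively. A merge cancels the requests of each input tree against that tree's own records and builds a new tree on the survivors. An insertion costs $O(\log^2n)$ work and $O((\log^2n)/B)$ misses, amortized.

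A deletion is delivered to all $O(\log n)$ current trees. When the deletions exceed half the insertions, we reinsert the remaining points into an empty structure. This keeps the space linear and changes the amortized costs by a constant factor.

The accesses to the roots and to the trees of size at most $B$ involve $O(\log n)$ blocks. If $B$ is at least a sufficiently large multiple of $\log n$, these blocks can stay in cache, since $M/B\ge B$. Otherwise, loading them at every update costs $O(\log n)=O((\log^2n)/B)$ misses. This proves the update bounds.

Finally, the query costs of the trees sum geometrically, and the trees of size at most $B$ together occupy $O(1)$ blocks. This proves Thm. 6.2. ∎
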